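\documentclass{amsart}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\obl}{\mathrm{obl}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}

\title{A Direct Sum Theorem for Bandits with Graph Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How does the minimax regret of a disjoint union of feedback graphs depend on its parts? He and Zhang proposed this question, and tight answers have been found for special families such as unions of cliques. We answer it for arbitrary parts when the adversary may react to past moves. Give each part one extra arm of known loss. Up to universal constants, the minimax regret of the union over $T$ rounds is the largest total regret obtained by dividing the $T$ rounds among these parts. The formula holds at every horizon, for any number of parts, and with no assumption on observability or on the growth of their regrets. It extends to a broad class of partial-information games, including linear and convex bandits on finite action sets. Against an oblivious adversary, we show that the formula remains valid for feedback graphs up to one logarithmic factor, and that it fails by a polynomial factor for general games.
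\end{abstract}

\maketitle

\section{Introduction}

In the \emph{multi-armed bandit} problem a player sees only the loss of the arm it pulls, whereas in \emph{learning with expert advice} it sees every loss. Feedback graphs~\cite{MS11} describe the models in between: pulling an arm reveals the losses of its out-neighbors. Alon, Cesa-Bianchi, Dekel and Koren~\cite{ACDK15} showed that, up to logarithms, the minimax regret grows as $T^{1/2}$, $T^{2/3}$ or $T$ according to whether the graph is strongly observable, weakly observable or non-observable. Later work refined the dependence on the graph~\cite{CHLZ21,EECC23,KC23}.

Sparse and dense graphs call for different potential functions in mirror descent, and a single graph can have regions of both kinds. He and Zhang~\cite{HZ22} isolated this difficulty in the following problem.

\begin{quote}
\emph{Given the optimal way to play on each of $G_1,\dots,G_m$, how well can one play on their disjoint union?}
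\end{quote}

Their two-level algorithm pays for learning inside a part, for choosing among the parts, and for exploration at both levels. Chen, He and Zhang~\cite{CHZ24} then obtained the tight rate $\sqrt{T\sum_k\log(n_k+1)}$ for unions of cliques of sizes $n_k$, as well as tight rates for several weakly observable families. These proofs compute the regret of the union from the particular structure of its parts.

We prove a law that applies even when the regrets of the parts are unknown. It holds for all \emph{shift-closed} games (Section~\ref{sec:games}), a class that contains every feedback graph. Let $R_\Gamma(T)$ be the minimax expected regret of a game $\Gamma$ against a fixed arm, when the adversary may react to the player's past moves. This is the usual pseudo-regret~\cite{BC12}. Let $\Gamma^+$ be $\Gamma$ with an \emph{outside option}: one more arm, which always has loss $\frac12$ and reveals nothing.

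\begin{theorem}[Direct Sum Theorem]\label{thm:main}
Let $\Gamma$ be the disjoint union of $m\ge2$ shift-closed games $\Gamma_1,\dots,\Gamma_m$. For $T\ge1$ put
\[
S(T)=\max_{T_1+\dots+T_m\le T}\ \sum_{k=1}^m R_{\Gamma_k^+}(T_k),
\]
where the $T_k$ are nonnegative integers. Then
\[
\tfrac1{36}\,S(T)\ \le\ R_\Gamma(T)\ \le\ 328\,S(T).
\]
\end{theorem}

Equivalently, the number of rounds needed to reach a given average regret is additive, up to constants in that number and in the accuracy (Corollary~\ref{cor:forms}).

The outside option cannot be omitted. A clique has regret of order $\sqrt T$ with or without its self-loops, but two disjoint copies have regret of order $\sqrt T$ in the first case and $T^{2/3}$ in the second~\cite{ACDK15}. Theorem~\ref{thm:main} shows that this one extra arm accounts for all the interaction between a part and the rest of the union.

For the upper bound, we extract a concave potential from the minimax value of each $\Gamma_k^+$. We add these potentials after rescaling, with the same fixed mass on every outside option, and include a logarithmic term in the probability of each part. For the lower bound, the adversary runs a hard instance of every part on its own clock and lets that clock wait while the player is elsewhere.

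Deleting edges never helps the player, so the upper bound applies to any partition of any graph. It also applies to the smaller regret $R^{\obl}$ against loss sequences fixed in advance, which is the quantity studied in~\cite{HZ22}.

\begin{theorem}\label{thm:partition}
Partition a feedback graph $G$ into observable induced subgraphs $G_1,\dots,G_m$. Let $G_k$ have $n_k$ vertices and fractional domination number $\delta_k^*$. Let $U$ be any set of indices $k$ for which $G_k$ is undirected with all self-loops, and let $\alpha_k$ be the independence number of such a part. Then for every $T$,
\[
R_G^{\obl}(T)\le R_G(T)=O\bigg(\Big(\sum_{k\notin U}\min\{\delta_k^*\ln(n_k+1),\,n_k\}\Big)^{1/3}T^{2/3}+\Big(\sum_{k\in U}\alpha_k\ln(n_k+1)\Big)^{1/2}T^{1/2}\bigg).
\]
\end{theorem}

For $m$ weakly observable parts, both realizations in~\cite{HZ22} carry an interaction term $\big(m\sum_k(\delta_k^*)^2\big)^{1/6}T^{2/3}$. Theorem~\ref{thm:partition} has no such term. It also contains the clique-cover bound of~\cite{CHZ24}.

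Our lower bound uses the adversary's ability to react. The last result shows how much this matters.

\begin{theorem}\label{thm:oblivious}
Let $S^{\obl}$ be defined like $S$, with $R^{\obl}$ in place of $R$.
\begin{enumerate}
\item[(a)] If $G$ is a disjoint union of $m\ge2$ feedback graphs with $N$ vertices in total, then $R_G^{\obl}(T)$ is within a factor $O(\ln(NT))$ of both $S(T)$ and $S^{\obl}(T)$, for every $T$.
\item[(b)] For every $m\ge2$ there is a shift-closed game such that the union $\Gamma$ of $m$ copies satisfies, at $T=m^2$,
\[
S^{\obl}(T)\ge T/4\qquad\text{and}\qquad R^{\obl}_\Gamma(T)\le 20\,T^{9/10}\ln^{1/5}(em).
\]
\end{enumerate}
\end{theorem}

Thus Theorem~\ref{thm:main}, in its full generality, has no oblivious analogue. We do not know whether the logarithm in~(a) can be replaced by a constant.

\bigskip
\paragraph{\bf Related Works}
Corralling~\cite{ALNS17,FGMZ20} combines bandit algorithms under a master, and has been applied to the stars of a feedback graph~\cite{AMM19}. It yields upper bounds when the incurred loss is observed and the base algorithms satisfy regret bounds of a prescribed form under importance weighting. Theorem~\ref{thm:main} needs neither assumption and is two-sided for every collection of parts. Unlike corralling, it gives no efficient reduction, since our player comes from a minimax theorem.

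The Bayesian method we use is due to Russo and Van Roy~\cite{RV16}. Lattimore and Szepesv\'ari~\cite{LS19} developed it with general potentials and minimax duality, and Lattimore and Gy\"orgy~\cite{LG21} connected it to mirror descent. Building a potential from the value of a game is an established idea under full information~\cite{SST11}, and concavity of the value in the prior goes back to Aumann and Maschler~\cite{AM95}. Our testing lemma is a two-point argument of the kind behind the decision-estimation coefficient~\cite{FRSS22}. Comparing each part with an arm of known loss is the idea of the Gittins index~\cite{Git79}.

Dani and Hayes~\cite{DH06} studied the advantage of adaptive adversaries in multi-armed bandits. Filmus, Hanneke, Mehalel and Moran~\cite{FHMM24} separated the two kinds of adversaries for mistake bounds in bandit classification. Theorem~\ref{thm:oblivious}(b) uses the fact that the optimal value of a part can be cheaper to estimate than its optimal arm. Maiti, Xu and Jamieson~\cite{MXJ26} use the same phenomenon in best-arm identification.

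\section{Preliminaries}

\subsection{Games and Graphs}\label{sec:games}

A \emph{game} has a finite nonempty set $V$ of arms and a set $Z$ of outcomes. An outcome $z$ assigns to each arm $a$ a loss $\ell_z(a)\in[0,1]$ and a signal $\Phi_a(z)$. The game is \emph{shift-closed} if the following hold for every $b\in[0,1]$.
\begin{enumerate}
\item[(i)] Some outcome gives loss $b$ to every arm. We fix one for $b=\frac12$ and call it the \emph{null outcome}.
\item[(ii)] For every outcome $z$ there is an outcome $z^b$ with
\[
\ell_{z^b}(a)=\tfrac12+\tfrac12\big(\ell_z(a)-b\big)\qquad(a\in V),
\]
and $\Phi_a(z^b)$ is a function of $a$, $b$ and $\Phi_a(z)$.
\end{enumerate}
If $Z$ is convex and losses and signals are affine in $z$, then (i) implies (ii): average $z$ with an outcome of constant loss $1-b$. This covers linear bandits with an intercept and convex bandits, on any finite action set. Some assumption of this kind is needed in Theorem~\ref{thm:main}, since otherwise one part could be worse than another under all outcomes.

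A directed graph $G$ on $V$ defines a shift-closed game with $Z=[0,1]^V$ and $\ell_z=z$, in which $\Phi_a(z)$ is the restriction of $z$ to the out-neighborhood $\Nout(a)$. The graph is \emph{observable} if every in-neighborhood $\Nin(a)$ is nonempty. Its \emph{fractional domination number} $\delta^*$ is then the least total mass of a nonnegative vector that puts mass at least $1$ on every $\Nin(a)$. Independence numbers ignore self-loops.

The game $\Gamma^+$ has one more arm $\bot$, with loss $\frac12$ and a constant signal. The \emph{disjoint union} of $\Gamma_1,\dots,\Gamma_m$ has arm set $V_1\sqcup\dots\sqcup V_m$ and outcomes $(z_1,\dots,z_m)$. An arm of $V_k$ takes its loss and its signal from $z_k$.

\subsection{Minimax Regret}

In round $t$ the adversary picks an outcome $z^{(t)}$ as a function of the earlier arms $A_1,\dots,A_{t-1}$. The player picks $A_t$, possibly at random, and sees only $\Phi_{A_t}(z^{(t)})$. We set
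\[
R_\Gamma(T)=\inf_{\text{player}}\ \sup_{\text{adversary},\ a^*\in V}\ \E\sum_{t=1}^T\big(\ell_{z^{(t)}}(A_t)-\ell_{z^{(t)}}(a^*)\big).
\]
Restricting the supremum to fixed outcome sequences defines $R^{\obl}_\Gamma(T)$. By averaging, a player's guarantee also holds when the adversary and $a^*$ are drawn jointly at random before the game.

For shift-closed $\Gamma$, the function $R=R_{\Gamma^+}$ satisfies
\begin{equation}\label{eq:basic}
R(0)=0,\qquad R(1)\ge\tfrac14,\qquad R(t)\le R(t+1),
\end{equation}
and so does $R^{\obl}_{\Gamma^+}$. For the middle inequality, use the outcomes of constant loss $0$ and $1$. For the last one, let the adversary finish with a null outcome.

A \emph{prior} is a finitely supported distribution of a pair consisting of an adversary and an arm $A^*$. The \emph{Bayesian regret} of a player is its regret averaged over the prior. The following standard fact is proved in Appendix~\ref{app:minimax}.

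\begin{proposition}\label{prop:minimax}
In every game, the infima defining $R_\Gamma(T)$ and $R^{\obl}_\Gamma(T)$ are attained. Moreover, $R_\Gamma(T)$ is the supremum over priors of the least Bayesian regret.
\end{proposition}

\subsection{Beliefs and Potentials}\label{sec:beliefs}

A \emph{belief} is a finitely supported distribution of a pair $(A^*,z)\in V\times Z$. Given a belief, let $\mu$ be the law of $A^*$, and write
\[
b=\min_{a\in V}\E\,\ell_z(a),\qquad c(a)=\E\,\ell_z(a)-b,\qquad D=b-\E\,\ell_z(A^*).
\]
The expected regret of pulling $a$ is $c(a)+D$. An arm with $c(a)=0$ is called \emph{greedy}. For a function $\Psi$ of $\mu$, define the \emph{drop}
\[
I_\Psi(a)=\Psi(\mu)-\E\,\Psi(\mu'),
\]
where $\mu'$ is the conditional law of $A^*$ given $\Phi_a(z)$. If $\Psi$ is concave, then $I_\Psi(a)\ge0$.

\begin{lemma}\label{lem:telescope}
Suppose that $0\le\Psi\le B$, and that for every belief some arm satisfies $c(a)+D\le\eps+I_\Psi(a)$. Then $R_\Gamma(T)\le\eps T+B$ for all $T$.
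\end{lemma}

\begin{proof}
Fix a prior. In round $t$, the law of $(A^*,z^{(t)})$ given the history is a belief, and we pull an arm supplied by the hypothesis. The expected drops telescope to at most $B$. Now apply Proposition~\ref{prop:minimax}.
\end{proof}

It suffices to verify the inequality in Lemma~\ref{lem:telescope} on average over some distribution of arms.

\section{Regret Decomposition}

We first obtain two tools from a regret bound for a single part. We then combine the parts, construct a matching adversary, and deduce Theorem~\ref{thm:main}.

\subsection{Learning and Testing in One Part}

In this subsection $\Gamma$ is shift-closed with arm set $V$, and $V^+=V\cup\{\bot\}$. We assume that
\begin{equation}\label{eq:hyp}
R_{\Gamma^+}(\tau)\le\eps\tau\qquad\text{for some integer $\tau\ge1$ and some $\eps>0$.}
\end{equation}

The first tool concerns unnormalized beliefs. Let $\nu$ be a finitely supported nonnegative measure on $V^+\times Z$, with total mass $|\nu|$ and first marginal $x(\nu)$. Let $\nu^{a,\sigma}$ be its restriction to the pairs with $\Phi_a(z)=\sigma$, and put
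\[
r_\nu(a)=\sum_{a^*,z}\nu(a^*,z)\big(\ell_z(a)-\ell_z(a^*)\big).
\]

\begin{lemma}[Learning]\label{lem:learn}
Under~\eqref{eq:hyp}, there is a positively homogeneous and superadditive function $F$ on $\mathbb R_{\ge0}^{V^+}$ with $0\le F(x)\le2\eps\tau\|x\|_1$ and the following property. For every $\nu$, some $a\in V^+$ satisfies
\[
r_\nu(a)\le2\eps|\nu|+F(x(\nu))-\sum_\sigma F(x(\nu^{a,\sigma})).
\]
\end{lemma}

In particular, $F$ is concave. It is the value of a discounted version of $\Gamma^+$.

The second tool says that a distribution with a good arm can be distinguished cheaply from one without. For a finitely supported distribution $P$ of outcomes, let $\ell_P(a)$ be the mean loss of $a$ and let $P_a$ be the law of its signal.

\begin{lemma}[Testing]\label{lem:test}
Assume~\eqref{eq:hyp}, and let $\Delta\ge16\eps$. If $\min_{a\in V}\ell_P(a)\ge b$ and $\min_{a\in V}\ell_Q(a)\le b-\Delta$, then some $a\in V$ satisfies
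\[
\ell_P(a)-b+\tfrac\Delta2\le4\eps\tau\,\KL(P_a\,\|\,Q_a).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{The Algorithm}\label{sec:algo}

Let $\Gamma$ be the disjoint union of shift-closed games $\Gamma_1,\dots,\Gamma_m$. Suppose that $R_{\Gamma_k^+}(\tau_k)\le\eps\tau_k$ for every $k$, with a common $\eps$ and integers $\tau_k\ge1$. Let $F_k$ be given by Lemma~\ref{lem:learn}, and put
\[
\tau=\sum_k\tau_k,\qquad w_k=\tau_k/\tau.
\]
For a distribution $\mu$ on the arms of $\Gamma$, let $\mu_k$ be its unnormalized restriction to $V_k$, and let $y_k=\mu(V_k)$. Our potential is $\Psi=\sum_k\Psi_k$, where
\begin{equation}\label{eq:potential}
\Psi_k(\mu)=16\,F_k\Big(\frac{\mu_k}{w_k},\,1\Big)+32\,\eps\tau_k\ln\Big(1+\frac{2y_k}{w_k}\Big).
\end{equation}
The second argument of $F_k$ is the mass on $\bot$. Each of the two terms is concave and nonnegative. By the bound on $F_k$ and Jensen's inequality,
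\begin{equation}\label{eq:range}
\Psi(\mu)\le32\eps\tau\sum_k(w_k+y_k)+32\eps\tau\sum_kw_k\ln\Big(1+\frac{2y_k}{w_k}\Big)\le(64+32\ln3)\,\eps\tau\le100\,\eps\tau.
\end{equation}

Given the current belief, split the regret of a greedy arm as $D=\sum_kD_k$, where
\[
D_k=\E\big[(b-\ell_z(A^*))\,\one[A^*\in V_k]\big].
\]
The player uses the following rule.
\begin{enumerate}
\item If $D<64\eps$, pull a greedy arm.
\item Otherwise, choose a part $k$ maximizing $D_k/(w_k+y_k)$, and pull an arm $a\in V_k$ maximizing $I_{\Psi_k}(a)-c(a)$.
\end{enumerate}

\subsection{The Upper Bound}

\begin{theorem}\label{thm:upper}
In the setting of Section~\ref{sec:algo}, every $T$ satisfies
\[
R_\Gamma(T)\le64\,\eps T+100\,\eps\sum_k\tau_k.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:telescope} and~\eqref{eq:range}, it is enough to show that the chosen arm satisfies $c(a)+D\le64\eps+I_\Psi(a)$. This is clear if $D<64\eps$. Assume $D\ge64\eps$, and let $k$ be the chosen part. All drops are nonnegative, so it suffices to find $a\in V_k$ with
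\begin{equation}\label{eq:goal}
c(a)+D\le I_{\Psi_k}(a).
\end{equation}

Put $\rho=y_k/w_k$. Since $\sum_j(w_j+y_j)=2$, the choice of $k$ gives
\begin{equation}\label{eq:share}
D_k/w_k\ge(1+\rho)D/2.
\end{equation}
In particular $y_k>0$. Let $P$ be the law of $z_k$, and let $Q$ be its law given $A^*\in V_k$. Note that $\ell_P(a)=b+c(a)$ on $V_k$. We distinguish two cases, according to whether
\begin{equation}\label{eq:case}
\rho\big(b-\ell_Q(a)\big)\le\frac{c(a)}2+\frac{(1+\rho)D}4\qquad\text{for all }a\in V_k.
\end{equation}

\smallskip
\emph{Case 1: \eqref{eq:case} holds.} Here knowing the right part is not enough, and we learn inside it. Define a measure $\nu$ for $\Gamma_k^+$ by
\[
\nu(a^*,\zeta)=\frac1{w_k}\Pr\big[A^*=a^*,\ z_k^b=\zeta\big]\quad(a^*\in V_k),\qquad\nu(\bot,\zeta)=\Pr\big[z_k^b=\zeta\big].
\]
Then $x(\nu)=(\mu_k/w_k,1)$ and $|\nu|=1+\rho$. The definition of $z_k^b$, together with~\eqref{eq:share} and~\eqref{eq:case}, gives
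\begin{align*}
2r_\nu(\bot)&=\frac{D_k}{w_k}\ge\frac{(1+\rho)D}2,\\
2r_\nu(a)&=\frac{D_k}{w_k}+\rho\big(\ell_Q(a)-b\big)+c(a)\ge\frac{(1+\rho)D}4+\frac{c(a)}2\qquad(a\in V_k).
\end{align*}
Let $a$ be the arm supplied by Lemma~\ref{lem:learn}. It is not $\bot$, because $\bot$ has a constant signal and $r_\nu(\bot)>2\eps|\nu|$. Therefore
\[
F_k(x(\nu))-\sum_\sigma F_k(x(\nu^{a,\sigma}))\ge(1+\rho)\Big(\frac D8-2\eps\Big)+\frac{c(a)}4\ge\frac{c(a)+D}{16}.
\]
Let $\mu'$ be the posterior given the true signal $\Phi_a(z_k)$. The shifted signal $\Phi_a(z_k^b)$ is a function of the true one, so
\[
x(\nu^{a,\sigma})=\E\big[(\mu'_k/w_k,1)\,\one[\Phi_a(z_k^b)=\sigma]\big].
\]
Homogeneity and superadditivity now give $\sum_\sigma F_k(x(\nu^{a,\sigma}))\ge\E\,F_k(\mu'_k/w_k,1)$. Hence the first term of~\eqref{eq:potential} drops by at least $c(a)+D$, which proves~\eqref{eq:goal}.

\smallskip
\emph{Case 2: \eqref{eq:case} fails at an arm $a_0$.} Here we test whether $A^*\in V_k$. Let
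\[
\widetilde Q=\frac{P+2\rho Q}{1+2\rho}.
\]
Then
\[
b-\ell_{\widetilde Q}(a_0)=\frac{2\rho(b-\ell_Q(a_0))-c(a_0)}{1+2\rho}\ge\frac{(1+\rho)D}{2(1+2\rho)}\ge\frac D4.
\]
Lemma~\ref{lem:test}, with $\Delta=D/4\ge16\eps$, yields $a\in V_k$ such that $c(a)+D/8\le4\eps\tau_k\KL(P_a\|\widetilde Q_a)$. After signal $\sigma$, Bayes' rule gives $y'_k=y_kQ_a(\sigma)/P_a(\sigma)$. Consequently
\[
\ln(1+2\rho)-\E\ln\Big(1+\frac{2y'_k}{w_k}\Big)=\sum_\sigma P_a(\sigma)\ln\frac{(1+2\rho)P_a(\sigma)}{P_a(\sigma)+2\rho Q_a(\sigma)}=\KL(P_a\|\widetilde Q_a).
\]
So the second term of~\eqref{eq:potential} drops by at least $8c(a)+D$, and~\eqref{eq:goal} holds again.
\end{proof}

\subsection{The Lower Bound}

Running independent hard instances side by side is not enough. The player could concentrate on one of them, or move to whichever currently has the smallest expected loss. Our adversary prevents the first by closing a part once it has been used up, and the second by shifting all parts to the same level.

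\begin{theorem}\label{thm:lower}
Let $H$ be the disjoint union of $m\ge1$ shift-closed games $\Gamma_1,\dots,\Gamma_m$, and let $T_1+\dots+T_m\le T$. Then
\[
R_{H^+}(T)\ge\frac1{18}\sum_kR_{\Gamma_k^+}(T_k).
\]
\end{theorem}

\begin{proof}
Write $R_k=R_{\Gamma_k^+}(T_k)$ and $W=\sum_kR_k$. We may assume $W>0$. Put $\eps=W/(3T)$ and fix $\eta>0$. By Proposition~\ref{prop:minimax}, there is a prior $\pi_k$ for $T_k$ rounds of $\Gamma_k^+$ under which every player has Bayesian regret at least $R_k-\eta$.

\smallskip
\emph{The adversary.} Independently for each $k$, draw a local adversary and an arm $A_k^*\in V_k\cup\{\bot\}$ from $\pi_k$. Part $k$ keeps a \emph{local history} of arms and signals in $\Gamma_k^+$, initially empty. The part is \emph{open} while this history has length less than $T_k$. For an open part, let $z_k$ be the next outcome of its local adversary. Conditioning $\pi_k$ on the local history gives a belief about $(A_k^*,z_k)$. Throughout this proof, $b_k$, $c_k$ and $D_k$ denote the quantities of Section~\ref{sec:beliefs} for this belief in $\Gamma_k^+$. In particular $b_k\le\frac12$.

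Each round of $H^+$ proceeds as follows.
\begin{enumerate}
\item While some open part has $D_k\le\eps$, append a greedy arm and its signal to the local history of that part. Call these \emph{silent moves}.
\item Each open part tosses a coin with heads probability $\eps/D_k$. On heads it presents $z_k^{b_k}$. On tails, or if it is closed, a part presents the null outcome.
\item If the player pulls $a\in V_k$ and part $k$ tossed heads, append $(a,\Phi_a(z_k))$ to its local history. Call this a \emph{real move}.
\end{enumerate}

Fix a player for $H^+$. Consider the record of all local histories, all coins and all pulled arms. The player's signals are functions of this record. The likelihood of a record depends on the initial draws only through the indicators that each local adversary is consistent with its local history. Hence, given the record, the draws remain independent, and $(A_k^*,z_k)$ is distributed according to the belief above.

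\smallskip
\emph{The regret in the union.} Condition on the record after step~(1). An arm $a$ in an open part $k$ has expected loss
\[
\frac12+\frac{\eps\,c_k(a)}{2D_k},
\]
and every other arm has loss $\frac12$. So the player's expected total loss is $T/2+X$ for some $X\ge0$. If part $k$ is open, the expected loss of $A_k^*$ is
\[
\frac12+\frac{\eps}{2D_k}\,\E\big[(\ell_{z_k}(A_k^*)-b_k)\,\one[A_k^*\ne\bot]\big]\le\frac12-\frac\eps2.
\]
Here we may drop the indicator because $\ell_{z_k}(\bot)-b_k\ge0$. If the part is closed, the loss of $A_k^*$ is $\frac12$.

Let $u_k$ be the probability that part $k$ is still open after round $T$, and let $u=\max_ku_k$. A part that is open at the end was open in every round. For a maximizing $k$, the player's expected regret against $A_k^*$ is therefore at least
\begin{equation}\label{eq:global}
X+\frac{u\eps T}2=X+\frac{uW}6.
\end{equation}

\smallskip
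\emph{The regret in one part.} A player of $\Gamma_k^+$ facing $\pi_k$ can simulate the entire process. It generates the other parts and the coins itself, and it executes the silent and real moves of part $k$ in its own game. If rounds remain when the simulation ends, it finishes with a minimax player. By~\eqref{eq:basic}, this last stage contributes at most $u_kR_k$ to its Bayesian regret. Silent moves contribute at most $\eps T_k$. Let $\Lambda_k$ be the expected sum of $c_k(a)+D_k$ over the real moves of part $k$. The choice of $\pi_k$ implies
\[
R_k-\eta\le\eps T_k+\Lambda_k+u_kR_k.
\]
A pull of $a$ in an open part $k$ becomes a real move with probability $\eps/D_k$. Its expected contribution to $\Lambda_k$ is thus $\eps+\eps c_k(a)/D_k$. It follows that $\sum_k\Lambda_k\le\eps T+2X$. Summing over $k$, we get
\[
W-m\eta\le2\eps T+2X+uW,\qquad\text{that is,}\qquad2X+uW\ge W/3-m\eta.
\]
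Since $X\ge0$, the quantity~\eqref{eq:global} is at least $(2X+uW)/6\ge W/18-m\eta/6$. The arm $A_k^*$ and all of the adversary's randomness can be drawn before the game. This is therefore a lower bound on the player's worst-case regret. Let $\eta\to0$.
\end{proof}

\subsection{Proof of the Direct Sum Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $S=S(T)$, which is positive by~\eqref{eq:basic}.

For the lower bound, take $T_1,\dots,T_m$ attaining $S$ and remove the part with the smallest term. Let $H$ be the union of the remaining parts, whose terms sum to at least $S/2$. If the removed part always presents its null outcome, its arms act as the outside option. By Theorem~\ref{thm:lower},
\begin{equation}\label{eq:drop}
R_\Gamma(T)\ge R_{H^+}(T)\ge S/36.
\end{equation}

For the upper bound, put $\eps=2S/T$. If $\eps\ge\frac14$, then $R_\Gamma(T)\le T\le8S$. Otherwise let $\tau_k$ be the least $t\ge1$ with $R_{\Gamma_k^+}(t)\le\eps t$. It exists because $t=T$ qualifies, and $\tau_k\ge2$ by~\eqref{eq:basic}. Every $t\le\tau_k-1$ has $R_{\Gamma_k^+}(t)\ge\eps t$, so
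\[
S\ge\eps\min\Big\{T,\ \sum_k(\tau_k-1)\Big\}.
\]
As $S=\eps T/2$, this forces $\sum_k(\tau_k-1)\le T/2$, and hence $\sum_k\tau_k\le T$. Theorem~\ref{thm:upper} gives $R_\Gamma(T)\le164\,\eps T=328\,S$. This half of the proof also works for $m=1$.
\end{proof}

\section{Realization on Feedback Graphs}\label{sec:realization}

To obtain explicit bounds, we only need to treat each part with its outside option. The rates below are familiar~\cite{MS11,CHLZ21,HZ22}. We verify them in our setting by standard information-ratio calculations~\cite{RV16,LS19}.

Fix a graph $G$ on $V$ and a belief for $G^+$. Put
\[
s(a)=\E\,\ell_z(a)-\E[\ell_z(a)\mid A^*=a],
\]
with $s(a)=0$ when $\mu(a)=0$. Since $s(\bot)=0$ and $c(\bot)\ge0$,
\begin{equation}\label{eq:D}
D\le\sum_{a\in V}\mu(a)\big(s(a)-c(a)\big).
\end{equation}
Let $I(p)$ be the expected drop of Shannon entropy when the arm is drawn from $p$. The drop for an arm $v$ is $\sum_a\mu(a)\KL(\text{law of }\Phi_v\text{ given }A^*=a\,\|\,\text{law of }\Phi_v)$. If $v$ observes $a$, Pinsker's inequality bounds the corresponding divergence from below by $2s(a)^2$. Thus
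\begin{equation}\label{eq:info}
I(p)\ge2\sum_{a\in V}\mu(a)\,s(a)^2\,p(\Nin(a)).
\end{equation}

\begin{lemma}\label{lem:parts}
Let $G$ be an observable graph with $n$ vertices, and let $\kappa=\min\{\delta^*\ln(n+1),n\}$. Then $R_{G^+}(t)\le3\kappa^{1/3}t^{2/3}$. If $G$ is undirected with all self-loops and has independence number $\alpha$, then $R_{G^+}(t)\le\sqrt{\alpha t\ln(n+1)}$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:telescope} with three potentials. For the first two, pull a greedy arm if $D\le\eps$. If $D>\eps$, it is enough to find an arm with drop at least $1$.

Let $p$ be an optimal fractional dominating vector divided by $\delta^*$. If $D>\eps$, then~\eqref{eq:D} and~\eqref{eq:info} give $I(p)\ge2\eps^2/\delta^*$. Using $\delta^*/(2\eps^2)$ times the entropy as the potential, we obtain
\[
R_{G^+}(t)\le\eps t+\frac{\delta^*\ln(n+1)}{2\eps^2}.
\]

Next, $\sum_{a\in V}\mu(a)^{3/4}\le n^{1/4}$. So if $D>\eps$, some $a$ has $\sqrt{\mu(a)}\,s(a)^2\ge\eps^2/\sqrt n$. Pull an in-neighbor of $a$. Then
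\[
\E\sqrt{\mu'(a)}=\sqrt{\mu(a)}\sum_\sigma\sqrt{\Pr[\sigma]\,\Pr[\sigma\mid A^*=a]}\le\sqrt{\mu(a)}\,\big(1-s(a)^2/2\big),
\]
because the two signal laws are at total variation distance at least $|s(a)|$. The potential $2\sqrt n\,\eps^{-2}\sum_{a\in V}\sqrt{\mu(a)}$ therefore gives $R_{G^+}(t)\le\eps t+2n/\eps^2$. Taking $\eps=(\kappa/t)^{1/3}$ proves the first claim.

For the second claim, draw the arm from $\mu$. Its expected regret is $\sum_a\mu(a)s(a)$. By~\cite[Lemma~3]{MS11}, the sum of $\mu(a)/\mu(\Nin(a))$ over $a\in V$ with $\mu(a)>0$ is at most $\alpha$. By Cauchy--Schwarz and~\eqref{eq:info}, the expected regret is at most
\[
\sqrt{\alpha I(\mu)/2}\le\eps+\frac{\alpha}{8\eps}I(\mu).
\]
Hence $R_{G^+}(t)\le\eps t+\alpha\ln(n+1)/(8\eps)$, and we optimize over $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
Ignore the edges between parts and apply the upper bound of Theorem~\ref{thm:main}. Bound each term of $S(T)$ by Lemma~\ref{lem:parts}. Finally, apply H\"older's inequality in the form
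\[
\sum_k\kappa_k^{1-\theta}T_k^\theta\le\Big(\sum_k\kappa_k\Big)^{1-\theta}T^\theta,
\]
with $\theta=\frac23$ outside $U$ and $\theta=\frac12$ on $U$.
\end{proof}

\section{Applications}

\subsection{Learning Times and Identical Copies}

Let $\tau_\Gamma(\eps)$ be the least $t\ge1$ with $R_\Gamma(t)\le\eps t$, or $\infty$ if there is none.

\begin{corollary}\label{cor:forms}
In the setting of Theorem~\ref{thm:main}, every $0<\eps<\frac14$ satisfies
\[
\tau_\Gamma(164\,\eps)\le\sum_k\tau_{\Gamma_k^+}(\eps)\le2\,\tau_\Gamma(\eps/36).
\]
If all parts equal $\Gamma_1$, then $R_\Gamma(mT)=\Theta\big(m\,R_{\Gamma_1^+}(T)\big)$ with universal constants.
\end{corollary}

\begin{proof}
Write $\tau_k=\tau_{\Gamma_k^+}(\eps)\ge2$. The first inequality follows from Theorem~\ref{thm:upper}. If $1\le T\le\sum_k(\tau_k-1)$, then $S(T)>\eps T$, so $R_\Gamma(T)>\eps T/36$. This gives the second inequality.

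For identical parts, restarting every $T$ rounds shows that $R_{\Gamma_1^+}(T_k)\le(T_k/T+1)R_{\Gamma_1^+}(T)$. Hence $S(mT)$ lies between $mR_{\Gamma_1^+}(T)$ and $2mR_{\Gamma_1^+}(T)$.
\end{proof}

\subsection{Oblivious Adversaries on Feedback Graphs}

On a graph, the loss of one arm can be changed without affecting the others. This lets us read off good exploration distributions from a player designed for oblivious adversaries. Grouping arms by dyadic gaps and covering each group follows Koc\'ak and Carpentier~\cite{KC23}.

\begin{lemma}\label{lem:compare}
Every graph $G$ with $n$ vertices satisfies $R_{G^+}(T)=O\big(\ln(2nT)\big)\cdot R^{\obl}_{G^+}(T)$.
\end{lemma}

\begin{proof}
Let $\eps=R^{\obl}_{G^+}(T)/T$, so that $\eps\ge1/(4T)$. We may assume $\eps\le\frac1{32}$. We first claim that for every $g\in[0,1]^V$ there is a vector $p\ge0$ on $V$ with
\begin{equation}\label{eq:cover}
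\sum_vp(v)\le\frac14,\qquad\sum_vp(v)g(v)\le8\eps,\qquad p(\Nin(a))\ge\frac1{700\,\eps^2T}\quad\text{whenever }g(a)\le\eps.
\end{equation}
Run an optimal player for the oblivious game on independent Bernoulli losses with means $\frac12+4\eps+g(v)/8$. Let $Tp(v)$ be the expected number of pulls of $v$. The regret against $\bot$ is at most $\eps T$, which gives the first two inequalities.

Now suppose $g(a)\le\eps$, and change the mean of $a$ to $\frac12-4\eps$. The expected fraction of pulls of $\bot$ was at least $\frac34$. By the regret bound against $a$, it is now at most $\frac14$. By Pinsker's inequality, the divergence from the first transcript law to the second is at least $\frac12$. Each observation of $a$ contributes at most $(9\eps)^2/(\frac38\cdot\frac58)\le350\eps^2$ to it. This proves~\eqref{eq:cover}.

Fix a belief for $G^+$ and let $J=\lceil\log_2(1/\eps)\rceil$. For $0\le j\le J$, let $p_j$ satisfy~\eqref{eq:cover} with $g=2^{-j}c$. The vector $\sum_j2^{-j}p_j$ has mass at most $\frac12$. Complete it to a distribution $q$ by putting the remaining mass on a greedy arm. Then $\sum_vq(v)c(v)\le8\eps(J+1)$.

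For $a\in V$, the least $j$ with $c(a)\le2^j\eps$ satisfies $2^j\eps\le2(c(a)+\eps)$. Therefore
\[
q(\Nin(a))\ge\frac1{1400\,\eps T\,(c(a)+\eps)}.
\]
Combining this with~\eqref{eq:D}, \eqref{eq:info} and the inequality $s-c\le\eps+s^2/(4(c+\eps))$, we get $D\le\eps+175\,\eps T\,I(q)$. Lemma~\ref{lem:telescope} now gives
\[
R_{G^+}(T)\le\eps T\big(8J+9+175\ln(n+1)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}(a)]
Theorem~\ref{thm:main} gives $R_G^{\obl}(T)\le328\,S(T)$. Let $H$ be as in~\eqref{eq:drop}. Freezing the removed part is an oblivious operation, so Lemma~\ref{lem:compare} yields
\[
R^{\obl}_G(T)\ge R^{\obl}_{H^+}(T)=\Omega\big(S(T)/\ln(NT)\big).
\]
Applying the same lemma to each part places $S^{\obl}(T)$ between $\Omega(S(T)/\ln(NT))$ and $S(T)$.
\end{proof}

\subsection{Failure of Additivity against Oblivious Adversaries}

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}(b)]
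Let $d=2m$. One part consists of $d$ binary decisions, only one of which can be inspected in a round. Its outcomes are $z\in[0,1]^{[d]\times\{0,1\}}$ and its arms are pairs $(x,i)\in\{0,1\}^d\times[d]$, with
\[
\ell_z(x,i)=\frac1d\sum_{j=1}^dz(j,x_j),\qquad\Phi_{(x,i)}(z)=\big(z(i,0),z(i,1)\big).
\]
This game is shift-closed.

\smallskip
\emph{One part.} Draw $x^*$ uniformly, and use $z(j,h)=\one[h\ne x_j^*]$ in every round. During the first $m$ rounds at least half of the coordinates are unseen. Every move, including $\bot$, then has expected loss at least $\frac14$, while $x^*$ has loss $0$. Giving $m$ rounds to each copy shows that $S^{\obl}(m^2)\ge m^2/4$.

\smallskip
\emph{The union.} We use the standard guarantee for exponential weights~\cite{BC12}. On $K$ actions, with rate $\lambda$, distributions $p_t$ and nonnegative losses $f_t$, its regret is at most $\ln K/\lambda+\frac\lambda2\sum_t\langle p_t,f_t^2\rangle$.

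Let $q=\lfloor(T/(m\ln(em)))^{1/5}\rfloor$. The claimed bound is trivial if $q=0$, so assume $q\ge1$. Divide time into $J=\lceil T/L\rceil$ epochs of length $L=q^3m$, padding the last one with zero outcomes. Then $JL\le2T$. Let $v_{r,k}$ be the smallest average loss of an arm of copy $k$ during epoch $r$. It equals the mean, over the $d$ coordinates, of the smaller of the two time averages. The best fixed arm has total loss at least $L\min_k\sum_rv_{r,k}$.

At the start of an epoch, draw one uniform coordinate $i_k$ for each copy $k$. Split the epoch into $q^2$ segments of length $qm$. Independently in each segment, assign distinct uniformly random rounds to the $m$ copies. In the round assigned to $k$, inspect coordinate $i_k$ of copy $k$. These inspections take $L/q$ rounds per epoch.

Let $\hat v_{r,k}\in[0,1]$ be the smaller of the two sample averages for copy $k$. The outcomes are fixed in advance. So, given $i_k$, each sample average is unbiased for its time average and has variance at most $1/(4q^2)$. Averaging over $i_k$,
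\[
v_{r,k}-1/q\le\E\,\hat v_{r,k}\le v_{r,k}.
\]

Spend the other rounds of epoch $r$ in a single copy $K_r$, drawn by exponential weights on the estimates from earlier epochs. Since $K_r$ is independent of the estimates of epoch $r$,
\[
\E\sum_rv_{r,K_r}\le\min_k\sum_rv_{r,k}+\frac Jq+\sqrt{2J\ln m}.
\]
In these rounds, inspect a fresh uniform coordinate each time. Choose each $x_j$ by two-action exponential weights, restarted in every epoch and fed with the observed pair multiplied by $d$ when $j$ is inspected, and with zeros otherwise. These estimates are unbiased and have second moment at most $d$. The expected loss in these rounds, given $K_r$, is thus at most
\[
Lv_{r,K_r}+\sqrt{2dL\ln2}\le Lv_{r,K_r}+2L/q.
\]
Altogether the regret is at most
\[
\frac{4JL}q+L\sqrt{2J\ln m}\le\frac{8T}q+2\sqrt{Tq^3m\ln m}\le\frac{10T}q\le20\big(m\ln(em)\big)^{1/5}T^{4/5}.
\]
Setting $T=m^2$ completes the proof.
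\end{proof}

\section{Conclusions and Future Work}

Against an adaptive adversary, the minimax regret of a disjoint union is determined up to universal constants by the regret of each part with an outside option. Formula~\eqref{eq:potential} gives a uniform way to combine the potentials of arbitrary parts. Against an oblivious adversary, a player can sometimes evaluate all parts while learning only a few, and additivity can fail.

Two questions remain. The first is whether the formula holds with universal constants for feedback graphs against oblivious adversaries. By Theorem~\ref{thm:oblivious}(b), a proof would have to use more about graphs than shift-closedness. The second is whether the upper bound can be attained efficiently, given only black-box access to players for the games $\Gamma_k^+$.

\appendix

\section{Proof of Proposition~\ref{prop:minimax}}\label{app:minimax}

The argument adapts the one in~\cite{LS19}. Describe a player by the probabilities $p(a_1,\sigma_1,\dots,\sigma_{t-1},a_t)$ that it pulls $a_1,\dots,a_t$ when fed the signals $\sigma_1,\dots,\sigma_{t-1}$. A family of numbers in $[0,1]$ describes a player exactly when $\sum_ap(a)=1$ and $\sum_ap(h,\sigma,a)=p(h)$ for all $h$ and $\sigma$. These sums are finite, so the players form a compact convex set in the product topology.

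Against a fixed adversary and arm, the regret is a linear function of finitely many coordinates of $p$. The worst-case regret, adaptive or oblivious, is therefore lower semicontinuous and attains its minimum. The Bayesian regret is continuous and affine in $p$, and affine in the prior. Fan's minimax theorem~\cite{Fan53} permits exchanging the minimum and the supremum for such a function when $p$ ranges over a compact convex set. \qed

\section{Proofs of Lemma~\ref{lem:learn} and Lemma~\ref{lem:test}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:learn}}

Let $\gamma=1-1/\tau$. Define $F^{(0)}=0$ and
\[
F^{(j+1)}(x)=\sup_{\nu:\,x(\nu)=x}\ \min_{a\in V^+}\Big\{r_\nu(a)+\gamma\sum_\sigma F^{(j)}(x(\nu^{a,\sigma}))\Big\}.
\]
By induction, each $F^{(j)}$ is finite and positively homogeneous. It is also superadditive. Indeed, for each $a$, the expression in braces for $\nu+\nu'$ is at least the sum of those for $\nu$ and $\nu'$. The null outcome shows that $F^{(1)}\ge0$, and monotonicity of the recursion then gives $F^{(j+1)}\ge F^{(j)}$.

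We show that $F^{(j)}(x)\le2\eps\tau$ when $\|x\|_1=1$. Consider an adversary that draws $A^*$ from $x$ and draws the first outcome from $\nu(\cdot\mid A^*)$, for a nearly optimal $\nu$ in the recursion. After the player pulls $a$ and sees $\sigma$, the posterior of $A^*$ is proportional to $x(\nu^{a,\sigma})$, and the adversary continues recursively from it. By induction, for any $\eta>0$ this forces every player to have
\[
\E\sum_{t=1}^j\gamma^{t-1}\big(\ell_{z^{(t)}}(A_t)-\ell_{z^{(t)}}(A^*)\big)\ge F^{(j)}(x)-\eta.
\]
The left side is the expected undiscounted regret over $\min\{\xi,j\}$ rounds, where $\xi\ge1$ is an independent geometric variable of mean $\tau$.

Now let the player restart an optimal $\tau$-round player every $\tau$ rounds. Its regret over any fixed number $t$ of rounds is at most $\lceil t/\tau\rceil\eps\tau$, since an incomplete period can be padded with null outcomes. Hence
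\[
F^{(j)}(x)-\eta\le\eps\tau\,\E\lceil\xi/\tau\rceil\le2\eps\tau.
\]

The limit $F=\lim_jF^{(j)}$ therefore exists. It is homogeneous and superadditive, with $0\le F(x)\le2\eps\tau\|x\|_1$. For a fixed $\nu$, the minimum and the sums in the recursion are finite, so we can pass to the limit. Some arm $a$ then satisfies
\[
r_\nu(a)+\gamma\sum_\sigma F(x(\nu^{a,\sigma}))\le F(x(\nu)).
\]
Finally, $(1-\gamma)\sum_\sigma F(x(\nu^{a,\sigma}))\le2\eps|\nu|$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

The hypotheses imply $\Delta\le b\le1$, so $\beta=b-\Delta/2$ lies in $[0,1]$. Run an optimal player of $\Gamma^+$ for $\tau$ rounds on independent outcomes $z^\beta$, where $z$ is always drawn from $P$ or always from $Q$. Let $M_a$ count the pulls of $a$.

Under $P$, the regret against $\bot$ is at most $\eps\tau$. This means that
\begin{equation}\label{eq:nullcost}
\sum_{a\in V}\E_P[M_a]\Big(\ell_P(a)-b+\frac\Delta2\Big)\le2\eps\tau.
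\end{equation}
In particular, $\E_P[\tau-M_\bot]\le4\eps\tau/\Delta\le\tau/4$.

Under $Q$, compare the player with an arm of smallest mean loss. Every pull has nonnegative expected regret, and a pull of $\bot$ has expected regret at least $\Delta/4$. So $\E_Q[M_\bot]\le4\eps\tau/\Delta\le\tau/4$.

The two expectations of $M_\bot/\tau\in[0,1]$ differ by at least $\frac12$. The two laws of the transcript are thus at total variation distance at least $\frac12$. The signal of $z^\beta$ is a function of the signal of $z$. Pinsker's inequality, the chain rule and data processing therefore give
\[
\sum_{a\in V}\E_P[M_a]\,\KL(P_a\,\|\,Q_a)\ge\frac12.
\]
Multiply by $4\eps\tau$ and compare with~\eqref{eq:nullcost}. Some arm with $\E_P[M_a]>0$ satisfies the claimed inequality. \qed

\end{document}
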